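\documentclass{amsart}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bor}{\mathrm{Bor}}
\newcommand{\Buc}{\mathrm{Buc}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\Util}{\mathrm{Util}}

\begin{document}

\title[Almost always electing the least popular candidate]{Can ranked-choice voting almost always elect the least popular candidate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
McCune and Wilson found that instant runoff voting (IRV) seldom elects the weakest candidate under several spatial models. We ask how large the probability can be over all models in which a continuum of voters in $\R^d$ casts complete ballots and the candidates are drawn independently from the voter distribution. With three candidates, the supremum of the probability that IRV elects the candidate of minimal social utility is $21/32$ on the line and $1$ in every dimension $d\ge3$. For the Borda loser, the Bucklin loser and the candidate with the most last-place votes, the three-candidate supremum is less than $1$ in every dimension, but tends to $1$ as $d\to\infty$. For any number $m\ge3$ of candidates, we find the limit of the supremum as $d\to\infty$ for every combination of these four notions. It is $1-2^{2-m}$ if the winner must be both the Borda loser and the candidate of minimal utility, and $1$ otherwise.
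\end{abstract}

\keywords{ranked-choice voting, instant runoff voting, Borda loser, social utility, center squeeze, spatial models}

\maketitle

\section{Introduction}

This article asks whether there is an electorate for which instant runoff voting (IRV) elects the weakest candidate nearly every time. The question comes from the work of McCune and Wilson \cite{MW}, who consider four kinds of weakest candidate: the Borda loser, the Bucklin loser, the candidate with the most last-place votes, and the candidate of minimal social utility. They draw voters and three candidates from a common distribution on the line or in the plane, and find that IRV elects each kind with a probability that is usually below $5\%$. The exceptions are their highly polarized models. It is natural to wonder how much of this depends on the distributions chosen.

One might expect a guarantee that holds for every distribution. A single bad election is easy to design, but here the candidates are a random sample of the voters. A bad electorate would have to go wrong for nearly every slate drawn from its own members.

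We show that such electorates exist for all four notions, and that the dimension they require depends on the notion. Throughout, we assume a continuum of voters, Euclidean preferences and complete ballots, and we do not count outcomes that depend on breaking a tie. Table \ref{table:summary} collects the results for three candidates. For minimal utility, the worst case on the line is exactly $21/32\approx65.6\%$, and three dimensions are enough to bring the probability arbitrarily close to $1$. For the three notions that can be read from the ballots, no fixed dimension is enough, but the worst case tends to $1$ as the dimension grows. We also prove that a center squeeze among three candidates on the line has probability at most $7/16$, and that this bound is sharp.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
The IRV winner is & $d=1$ & $d=2$ & fixed $d\ge3$ & $d\to\infty$\\
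\hline
of minimal utility & $\frac{21}{32}$ & $[\frac{21}{32},1]$ & $1$ & $1$\\
the Borda loser & $[\frac9{32},\frac7{16}]$ & $<1$ & $<1$ & $1$\\
the Bucklin loser & $0$ & $[\frac{23}{32},1)$ & $[\frac{23}{32},1)$ & $1$\\
most often last & $0$ & $[\frac{23}{32},1)$ & $[\frac{23}{32},1)$ & $1$\\
both of the first two & $[\frac9{32},\frac7{16}]$ & $\le\frac12$ & $\le\frac12$ & $\frac12$\\
all four & $0$ & $\le\frac12$ & $\le\frac12$ & $\frac12$\\
\hline
\end{tabular}
\medskip
\caption{Suprema over all electorates in $\R^d$, with three candidates. An interval or inequality indicates a value that we only bound. The zeros follow from \cite[Proposition 1]{MW}.}
\label{table:summary}
\end{table}

McCune and Wilson regard one outcome as arguably the worst of all: the winner is the Borda loser and also has minimal utility. Here there is a guarantee that holds in every dimension. With $m\ge3$ candidates this outcome has probability at most $1-2^{2-m}$, which is $1/2$ for three candidates. The bound is sharp as the dimension grows, and it is the only obstruction in that limit. Any combination of the four notions that does not include both of these can occur with probability arbitrarily close to $1$.

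We are not aware of an earlier study of these suprema, but three lines of research are close to ours. The first evaluates IRV under specified spatial models. It includes the simulations of Merrill \cite{Merrill} and of \cite{MW}. Tomlinson, Ugander and Kleinberg \cite{TUK} use the same continuum model as we do. For symmetric electorates on an interval, they show that IRV favors moderates when polarization is limited, and that it can exclude them when polarization is extreme. They study related exclusion zones in higher dimensions in \cite{TUK2}. Those results concern the location of the winner, while ours concern the winner's standing under other criteria.

The second is the work of Cheng, Dughmi and Kempe \cite{CDK1,CDK2}, from which we take the idea of maximizing over electorates while sampling candidates from the voters. They bound the expected ratio of the winner's social cost to the optimal cost, for majority rule and for positional rules, and they also build examples from tight clusters of voters. That ratio does not determine how often the worst candidate wins, since the worst candidate may have a nearly optimal cost.

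The third constructs profiles with prescribed outcomes. McGarvey \cite{McG} prescribes all head-to-head results, and Saari \cite{Saari} prescribes plurality rankings on all subsets of candidates. Our Lemma \ref{lem:profile} is an explicit construction in their spirit. It is also known that any profile is Euclidean in a large enough dimension \cite{BL}. We need, in addition, that voters and candidates have the same distribution. Our upper bounds in a fixed dimension use two tools from statistics, the packing theorem of Haussler \cite{Haussler} and the cone argument of Stone \cite{Stone}.

Section \ref{sec:prelim} gives definitions and a first example. Sections \ref{sec:line}, \ref{sec:fixed} and \ref{sec:high} treat the line, a fixed dimension, and growing dimension. We discuss polarization and other voting methods in Section \ref{sec:discussion} and list open cases in Section \ref{sec:conclusion}. One longer proof is completed in the Appendix.

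\section{Preliminaries}\label{sec:prelim}

An \emph{electorate} is a probability distribution $\mu$ on $\R^d$ with a density and a finite mean. A \emph{slate} consists of $m\ge3$ candidates drawn independently from $\mu$. Voters rank the candidates from nearest to farthest, and vote shares are measured by $\mu$. We write
\[
H(x,y)=\{v:|v-x|<|v-y|\},\qquad M(x,y)=\mu(H(x,y))-\mu(H(y,x))
\]
for the set of voters who prefer $x$ to $y$ and the \emph{margin} of $x$ over $y$. We say that $x$ \emph{beats} $y$ if $M(x,y)>0$. A \emph{Condorcet winner} beats every other candidate. The \emph{top-$r$ share} of $x$ is the share of voters who rank $x$ in one of the first $r$ places.

IRV repeatedly removes the candidate with the smallest first-place share among those remaining, until one is left. The four notions of weakness from \cite{MW} are as follows.

\begin{itemize}
\item \textbf{The Borda loser} ($\Bor$) has the smallest Borda score. The score of $x$ is $\sum_{y\ne x}\mu(H(x,y))=\frac{m-1}2+\frac12\sum_{y\ne x}M(x,y)$.
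\item \textbf{The Bucklin loser} ($\Buc$) has the smallest top-$r$ share, for the first $r$ at which some top-$r$ share exceeds $1/2$. Since these shares average $r/m$, this $r$ is at most $m-1$.
\item \textbf{The candidate with the most last-place votes} ($\Last$) has the smallest top-$(m-1)$ share.
\item \textbf{The candidate of minimal social utility} ($\Util$) has the largest \emph{cost} $c(x)=\int|x-v|\,d\mu(v)$.
\end{itemize}

We say that IRV \emph{elects} $x$ if $x$ wins however ties are broken, and a weakest candidate must be strictly weakest. In particular, an elected candidate beats their opponent in the final round. These conventions have no effect when ties have probability zero.

For a nonempty set $\W\subseteq\{\Bor,\Buc,\Last,\Util\}$, let $P_\W(\mu)$ be the probability that IRV elects a candidate who is weakest in every sense in $\W$. Our object of study is
\[
p_\W(m,d)=\sup\{P_\W(\mu):\mu\text{ is an electorate in }\R^d\}.
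\]

\begin{example}\label{ex:line}
Let $m=3$, and spread masses $\frac14+\eps$, $\frac14$ and $\frac12-\eps$ uniformly over $[0,1]$, $[2,3]$ and $[10,10+\eps]$. Call the first two intervals the left camp. As $\eps\to0$, the cost converges to a function that is strictly decreasing on $[0,3]$ and constant on $[3,10]$. So, outside an event of vanishing probability, the leftmost candidate has minimal utility whenever the left camp has a candidate.

With limiting probability $3/8$ the left camp has exactly one candidate, who wins with a majority. With limiting probability $\frac38\cdot\frac34=\frac9{32}$ it has exactly two candidates $x<y$, with $y\in[2,3]$. Then $x$ receives all of $[0,1]$, so $y$ is eliminated and $x$ wins. In this second case the Borda score of the rightmost candidate tends to $1$, while that of $x$ tends to a smaller number. The three scores sum to $3$, so $x$ is also the Borda loser. Hence
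\[
p_\Util(3,1)\ge\tfrac38+\tfrac9{32}=\tfrac{21}{32},\qquad p_{\{\Bor,\Util\}}(3,1)\ge\tfrac9{32}.
\]
\end{example}

Our other examples are easier to describe without a density. Let $\nu$ be any compactly supported probability distribution. Call a slate \emph{$\W$-stable} for $\nu$ if
\begin{enumerate}[(i)]
\item the voters equidistant from two of its candidates have $\nu$-measure zero;
\item IRV elects a candidate who is weakest in every sense in $\W$; and
\item when $\Buc\in\W$, all first-place shares are below $1/2$ and the winner has the strictly smallest top-$r$ share for each $2\le r\le m-1$.
\end{enumerate}

\begin{lemma}\label{lem:smooth}
If a slate drawn from such a distribution $\nu$ on $\R^d$ is $\W$-stable with probability $q$, then $p_\W(m,d')\ge q$ for every $d'\ge d$.
\end{lemma}

\begin{proof}
Regard $\nu$ as a distribution on $\R^{d'}$, and add an independent $N(0,\sigma^2I)$ displacement to every voter and candidate. This gives an electorate and a slate drawn from it. For a stable slate, (i) implies that the share of each ranking converges to its original value as $\sigma\to0$. The costs also converge. Thus all strict comparisons are preserved for small $\sigma$. Every run of IRV in the new election is then a possible run in the old one, so the same candidate is elected and is still weakest. Fatou's lemma finishes the proof.
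\end{proof}

When $\nu$ has finite support, the resulting electorates are finite mixtures of normal distributions, as are the spatial models in \cite{MW}.

\section{One-Dimensional Results}\label{sec:line}

In this section $m=3$ and $d=1$. Let $F$ be the distribution function of $\mu$, and choose the origin so that $F(0)=1/2$. Label the candidates $x<y<z$, and put $F_{xy}=F(\frac{x+y}2)$, with similar notation for the other pairs. Then $F_{xy}\le F_{xz}\le F_{yz}$, and the first-place shares are $F_{xy}$, $F_{yz}-F_{xy}$ and $1-F_{yz}$. If IRV elects $x$, then
\begin{equation}\label{eq:xwins}
F_{xz}>\tfrac12\qquad\text{and}\qquad F(y)\ge F_{xy}>\tfrac14 .
\end{equation}
Indeed, if $x$ beats $y$ in the final round, then $F_{xy}>1/2$. Otherwise $x$ beats $z$ after $y$ is eliminated, and $2F_{xy}\ge F_{yz}\ge F_{xz}>1/2$.

We first show that Example \ref{ex:line} cannot be improved.

\begin{theorem}\label{thm:line}
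For three candidates on the line, $p_\Util(3,1)=21/32$.
\end{theorem}

\begin{proof}
The cost is convex and is minimized at $0$, so $y$ never has the strictly largest cost. Among pairs with $x<0<z$, define
\[
A=\{(x,z):|x|<z,\ c(x)>c(z)\},\qquad B=\{(x,z):|x|>z,\ c(x)<c(z)\}.
\]
Suppose $x$ is elected and has minimal utility. Then $x+z>0$ by \eqref{eq:xwins}, and $c(x)>c(z)$ forces $x<0$. Thus $(x,z)\in A$ and $F(y)>1/4$. Symmetrically, if $z$ is elected and has minimal utility, then $(x,z)\in B$ and $F(y)<3/4$.

No point $x$ occurs in both $A$ and $B$. For if $(x,z)\in A$ and $(x,z')\in B$, then $0<z'<z$ and $c(z')>c(z)$, which is impossible. Likewise, no point $z$ occurs in both.

Use the coordinates $s=1-2F(x)$ on the left and $t=2F(z)-1$ on the right. They determine the points up to null sets, and $\mu$ becomes $\frac12ds$ and $\frac12dt$. By the last paragraph, there are sets $S,T\subseteq[0,1]$ with $A\subseteq S\times T$ and $B\subseteq S^c\times T^c$. Write $\bar s=\min(s,\frac12)$ and $\bar t=\min(t,\frac12)$. The admissible positions of $y$ have measure $\frac12(\bar s+t)$ for a pair in $A$, and $\frac12(s+\bar t)$ for a pair in $B$. Counting the six orders in which the candidates can be drawn, we obtain $P_\Util(\mu)\le\frac34I$, where
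\[
I=\iint_{S\times T}(\bar s+t)\,ds\,dt+\iint_{S^c\times T^c}(s+\bar t)\,ds\,dt .
\]

It remains to show that $I\le7/8$. Separating the terms in $s$ from those in $t$ gives
\[
I\le\Phi(|T|)+\Phi(|S^c|),\qquad \Phi(q)=\int_0^1\max\{q\bar s,(1-q)s\}\,ds .
\]
The function $\Phi$ is convex, with $\Phi(0)=\frac12$ and $\Phi(\frac14)=\Phi(1)=\frac38$. So if $|T|\ge\frac14$ or $|S^c|\ge\frac14$, then $I\le\frac12+\frac38$. Otherwise the two rectangles have total area less than $\frac12$. Both integrands are at most $\frac32$, and so $I\le\frac34$. Example \ref{ex:line} gives the matching lower bound.
\end{proof}

A \emph{center squeeze} occurs when $y$ is the Condorcet winner but IRV elects another candidate. On the line, this is the only way for IRV to elect the Borda loser. To see this, note that the Borda loser has a below-average score and is therefore beaten by someone. An elected $y$ cannot be beaten, since the candidate who beat $y$ would have a first-round majority. By \eqref{eq:xwins}, an elected $x$ can only be beaten by $y$, who then beats $z$ as well. The case of $z$ is symmetric.

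\begin{proposition}\label{prop:squeeze}
For three candidates on the line, the supremum of the probability of a center squeeze is $7/16$. In particular, $p_\Bor(3,1)\le7/16$. Over symmetric electorates on the line, the supremum of $P_\Bor$ is $7/32$.
\end{proposition}

\begin{proof}
In a center squeeze, $F_{xy}<\frac12<F_{yz}$ and $y$ has the smallest first-place share. Hence both outer candidates have shares above $\frac14$. If $x$ wins, then $x+y<0<x+z$, so $|y|<|x|<z$. The case of $z$ is symmetric. In either case the event
\[
\mathcal E=\{x<-|y|,\quad z>|y|,\quad \tfrac14<F(y)<\tfrac34\}
\]
occurs. For $r\ge0$ put $s=1-2F(-r)$, $t=2F(r)-1$ and $q=\bar s+\bar t$. Integrating over $r=|y|$ gives
\[
\Pr(\mathcal E)=\frac34\int(1-s)(1-t)\,(d\bar s+d\bar t)\le\frac34\int_0^1\Big(1-\frac q2\Big)^2dq=\frac7{16}.
\]

Now let $\mu$ be symmetric about $0$, and suppose $x$ is elected and is the Borda loser. Comparing the scores of $x$ and $z$ gives $F_{xy}+F_{xz}<2-F_{xz}-F_{yz}$, so $F_{xy}<1-F_{yz}$. By symmetry $x+y<-(y+z)$, and hence $2y<-(x+z)<0$. So whichever outer candidate wins, $y$ must lie on the same side of $0$ as the outer candidate nearer to $0$. Reflecting $y$ preserves $\mathcal E$, and thus $P_\Bor(\mu)\le\frac12\Pr(\mathcal E)\le\frac7{32}$.

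For sharpness, spread mass $\frac14-2\eps$ uniformly over each of $\pm[10,11]$, mass $\frac14+\eps$ over each of $\pm[12,13]$, and mass $2\eps$ over $[-1,1]$. The probability that $|y|\in[10,11]$, $x<-|y|$ and $z>|y|$ tends to $\frac32\int_0^{1/2}(1-s)^2ds=\frac7{16}$. Suppose this happens, say with $y<0$. Then $x$ and $z$ have first-place shares at least $\frac14+\eps$ and $\frac12-\eps$, so the Condorcet winner $y$ is eliminated. In half of these cases $|x|<z$ and $x$ wins. As in Example \ref{ex:line}, $x$ is then the Borda loser, except on an event whose probability vanishes with $\eps$.
\end{proof}

\section{Results in a Fixed Dimension}\label{sec:fixed}

For minimal utility, a small dimension already allows the worst possible behavior.

\begin{theorem}\label{thm:util}
If $d\ge m\ge3$, then $p_\Util(m,d)=1$.
\end{theorem}

\begin{proof}
We put a thin camp of voters at each vertex of a simplex, and bend each camp so that its costlier members are nearer to everyone outside it.

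Let $u_1,\dots,u_m\in\R^{m-1}$ be unit vectors forming a regular simplex with center $0$ and side $\ell$. Fix an odd $n\ge3$. For each $k\le m$ choose heights $h_{k1}<\dots<h_{kn}$, and put $a_{ki}=\sum_j|h_{ki}-h_{kj}|$. As a linear form in the heights, $a_{ki}$ has an even coefficient at $h_{ki}$ and coefficients $\pm1$ at the other $h_{kj}$. These forms are therefore distinct. We choose the heights generically, so that all $a_{ki}$ are distinct and no height is the midpoint of two others.

Camp $k$ consists of the $n$ points
\[
v_{ki}=\big((1-\eta^{3/2}a_{ki})u_k,\ \eta h_{ki}\big)\in\R^m .
\]
Let $\nu$ give mass $(1-\eps)/(mn)$ to each of these points and mass $\eps$ to the origin. As $\eta\to0$,
\begin{align*}
|v_{ki}-v_{kj}|&=\eta|h_{ki}-h_{kj}|+O(\eta^{3/2}),\\
|v_{ki}-v_{lj}|&=\ell-\tfrac{\ell}{2}\eta^{3/2}(a_{ki}+a_{lj})+O(\eta^2)\qquad(k\ne l),\\
|v_{ki}|&=1-\eta^{3/2}a_{ki}+O(\eta^2).
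\end{align*}
It follows that $c(v_{ki})=c_0+\frac{1-\eps}{mn}\eta a_{ki}+O(\eta^{3/2})$ for a constant $c_0$. For small $\eta$, the costs are thus ordered like the $a_{ki}$. Also, no voter is indifferent between two of the $v_{ki}$. Voters prefer members of their own camp, and rank all other points $v_{ki}$ from the largest cost to the smallest. The voters at the origin rank all of them in that order.

Take a slate of $m$ distinct points $v_{ki}$, and let $x$ be the costliest. Consider a round in which $x$ remains. Every other candidate receives votes only from their own camp, and so has a share of at most $(1-\eps)/m$. Either $x$ is the only remaining candidate in their camp, or some camp has no remaining candidate. In both cases $x$ receives a whole camp together with the origin. Thus $x$ leads in every round and is elected. Such slates have probability tending to $1$ as $n\to\infty$ and $\eps\to0$, and Lemma \ref{lem:smooth} applies.
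\end{proof}

With three candidates on the line, IRV elects neither the Bucklin loser nor the candidate with the most last-place votes \cite[Proposition 1]{MW}. In the plane it can do both most of the time.

\begin{proposition}\label{prop:plane}
For every $d\ge2$, we have $p_{\{\Buc,\Last\}}(3,d)\ge23/32$.
\end{proposition}

\begin{proof}
Put equal masses on the $2n$ points $\pm(\cos\theta_i,\sin\theta_i)$, where $\theta_i=3^{i-n}$ and $1\le i\le n$. Call $i$ the index of a point and the sign its camp. For two points of one camp with indices $i<j$, the bisector is a line through $0$ at an angle strictly between $\theta_{j-1}$ and $\theta_j$. For points of different camps, the bisector separates the camps. We ignore slates with a repeated index, which have probability $O(1/n)$.

If all three candidates are in one camp, with indices $i<j<k$, then they are ranked first at $n-(k-j)$, $k-j$ and $n$ points. If two candidates $i<j$ share a camp and the third is alone, the counts are $j-1$, $n-j+1$ and $n$. In both cases there is a unique leader in first-place votes. Antipodal voters cast reversed ballots. So all margins are zero, each last-place share equals the corresponding first-place share, and the leader has the most last-place votes.

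We make three perturbations, each sufficiently small compared with the one before. First, mix in the uniform distribution on the unit circle. This keeps the antipodal symmetry and gives every candidate some second-place votes, so all first-place shares fall below $1/2$. Second, put a small mass at the origin. Third, multiply the points of index $i$ by $1-\eta i$. The origin now decides each head-to-head contest in favor of the larger index. The slate is therefore $\{\Buc,\Last\}$-stable whenever the leader has a larger index than their final opponent.

This always happens when the candidates share a camp, which has probability $1/4$. Otherwise, rescale the indices to $[0,1]$ and let $n\to\infty$. If the pair has indices $s<t$, then $t$ has density $2t$. The survivor of the pair is $t$ when $t<\frac12$, and $s$ when $t>\frac12$. Its expected index is $\int_0^{1/2}2t^2dt+\int_{1/2}^1t^2dt=\frac38$, so the leader wins with probability $\frac58$. The total is $\frac14+\frac34\cdot\frac58=\frac{23}{32}$, and Lemma \ref{lem:smooth} applies.
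\end{proof}

Nevertheless, with three candidates, Theorem \ref{thm:util} has no analogue for the other notions.

\begin{theorem}\label{thm:fixed}
There is an absolute constant $C$ such that, for three candidates and every $d\ge1$,
\begin{enumerate}[(1)]
\item $p_\Bor(3,d)\le1-e^{-Cd}$;
\item $p_\Buc(3,d)\le p_\Last(3,d)\le1-e^{-Cd^2}$.
\end{enumerate}
\end{theorem}

The reason is that an electorate in $\R^d$ can be divided in only boundedly many substantially different ways. Put $\rho(H,H')=\mu(H\triangle H')$. Haussler \cite{Haussler} proved the following for any probability measure and $0<\eps\le1$: in a family of sets of Vapnik--Chervonenkis dimension $h$, at most $e(h+1)(2e/\eps)^h$ sets can have pairwise distances at least $\eps$. Half-spaces in $\R^d$ have $h=d+1$. Take a maximal such collection with $\eps=\delta/2$, and assign each half-space to the first member at distance less than $\delta/2$. This divides the half-spaces into at most
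\begin{equation}\label{eq:classes}
N(\delta)=e(d+2)(4e/\delta)^{d+1}
\end{equation}
classes, which we call \emph{$\delta$-classes}. Two half-spaces in one class satisfy $\rho<\delta$.

We combine this with a \emph{duplication inequality}. Let $x$, $x'$ and $Z$ be independent, with $x$ and $x'$ identically distributed. Suppose an event for $(x,Z)$ has probability $q$ and is divided into at most $N$ parts. Then $(x,Z)$ and $(x',Z)$ lie in a common part with probability at least $q^2/N$. Indeed, if $q_i(Z)$ is the conditional probability of part $i$, then $\E\sum_iq_i(Z)^2\ge q^2/N$ by the Cauchy--Schwarz inequality.

Finally, write $x\to y$ if $x$ beats $y$, or if they tie and $x$ is lexicographically smaller. For distinct points, exactly one of $x\to y$ and $y\to x$ holds.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Draw $x,y,z$ independently from $\mu$. The event $x\to y$ has probability $1/2$. By duplication, with probability at least $1/(4N(\frac13))$ we have $x\to y$ and $x\to z$, with $H(x,y)$ and $H(x,z)$ in one $\frac13$-class. The first-place share of $x$ is then
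\[
\mu(H(x,y)\cap H(x,z))>\tfrac12\big(\tfrac12+\tfrac12-\tfrac13\big)=\tfrac13 .
\]
So $x$ reaches the final round and is beaten by nobody. No other candidate is elected, and $x$ is not the Borda loser. This proves (1).

If IRV elects the Bucklin loser, then nobody has a first-round majority. The Bucklin count then stops at $r=2$, so the winner has the most last-place votes. This gives the first inequality in (2). The second is proved in the Appendix.
\end{proof}

\section{Results in High Dimensions}\label{sec:high}

We now let the dimension grow, and allow any number of candidates and any combination of notions.

\begin{theorem}\label{thm:high}
Let $m\ge3$, and let $\W\subseteq\{\Bor,\Buc,\Last,\Util\}$ be nonempty. Then
\[
\sup_d p_\W(m,d)=\lim_{d\to\infty}p_\W(m,d)=
\begin{cases}
1-2^{2-m}&\text{if }\{\Bor,\Util\}\subseteq\W,\\
1&\text{otherwise.}
\end{cases}
\]
\end{theorem}

For the lower bound, we first construct a profile on a large set $[n]=\{1,\dots,n\}$ of candidate \emph{types}. Here a profile is a probability distribution on the rankings of $[n]$.

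\begin{lemma}\label{lem:profile}
Let $n\ge m\ge3$, and let $K$ be an antisymmetric $n\times n$ matrix with no zeros off the diagonal. There is a profile $Q$, positive on every ranking, whose margins are a positive multiple of $K$ and which has the following property. Let $S\subseteq[n]$ have $m$ elements, and let $a,b$ be its two largest elements, named so that $K_{ab}>0$. Then:
\begin{enumerate}[(i)]
\item in each set $T$ with $\{a,b\}\subsetneq T\subseteq S$, both $a$ and $b$ have larger first-place shares than every other member;
\item in $S$, the type $a$ has the strictly smallest top-$r$ share for each $2\le r\le m-1$.
\end{enumerate}
In particular, IRV elects $a$ from $S$.
\end{lemma}

\begin{proof}
Let $a\ne b$. Among the rankings of $[n]\setminus\{b\}$, take the uniform distribution on those with $a$ first, and subtract the uniform distribution on all of them. Call this signed measure $\alpha$. Define
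\[
\psi_{ab}=(\alpha\text{ with $b$ added last})-(\alpha\text{ with $b$ added first}).
\]
The restriction of $\psi_{ab}$ to a set $T$ vanishes if $b\notin T$, because the two terms cancel. It also vanishes if $a\notin T$, because then $\alpha$ restricts to zero.

Suppose $T$ contains $a$ and $b$ and has $k$ elements. Write $\delta_j$ for a unit mass at place $j$. The signed distribution of the place of $b$ in $T$ is zero, and that of $a$ is
\[
g_k=\delta_1-\delta_2-\frac{\delta_1-\delta_k}{k-1}.
\]
Since $g_2=0$, the measure $\psi_{ab}$ changes no margin. For $k\ge3$, symmetry shows that every other member of $T$ has distribution $-g_k/(k-2)$. The contributions of $\psi_{ab}$ to the shares in $T$ are therefore
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|ccc}
&a&b&\text{others}\\
\hline
\text{first place}&\frac{k-2}{k-1}&0&-\frac1{k-1}\\
\text{top $r$, for }2\le r\le k-1&-\frac1{k-1}&0&\frac1{(k-1)(k-2)}
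\end{array}
\]

List the pairs in $[n]$ in decreasing order of their larger element, and then in decreasing order of their smaller element. Write the $j$th pair as $\{a_j,b_j\}$ with $K_{a_jb_j}>0$. Add $\sum_j\theta^j\psi_{a_jb_j}$ to the uniform profile. For $S$ and $T$ as in the statement, $\{a,b\}$ is the first listed pair contained in $T$. Hence, for small $\theta>0$, we obtain a positive profile that satisfies (i) and (ii) and has all margins zero.

To set the margins we use adjacent swaps, in the manner of \cite{McG}. For each pair with $K_{ab}>0$, choose a ranking in which $b$ is directly above $a$. Move mass $\theta'K_{ab}$ from it to the ranking with these two exchanged. The margins become $2\theta'K$, and the other properties persist for small $\theta'>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
The proof has three steps.

\medskip
\noindent\textbf{Step 1.} The upper bound.

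Suppose IRV elects $x$, who is the Borda loser and has minimal utility. Then $x$ beats some candidate and is beaten by another. Among the points of smaller cost than $x$, let $a(x)$ be the measure of those that $x$ beats, and $b(x)$ the measure of the rest. By convexity,
\[
P_{\{\Bor,\Util\}}(\mu)\le m\,\E\big[(a+b)^{m-1}-a^{m-1}-b^{m-1}\big]\le(1-2^{2-m})\,m\,\E\big[(a+b)^{m-1}\big].
\]
The quantity $m\,\E[(a+b)^{m-1}]$ is the probability that some candidate has the strictly largest cost, so it is at most $1$.

\medskip
\noindent\textbf{Step 2.} Turning a profile into an electorate.

Fix $n$, $K$ and $Q$ as in Lemma \ref{lem:profile}, and fix $0<\eps<1/4$. We work in $\R^D\times\R^n$. Let $\beta$ be the distribution of $(u,e_t/D)$, where $u$ is uniform on the unit sphere of $\R^D$, the type $t$ is independent and uniform on $[n]$, and $e_t$ is a standard basis vector.

For each ranking $\pi$ of $[n]$, choose $w_\pi\in\R^n$ with $|w_\pi|\le1$ whose coordinates strictly decrease along $\pi$. The squared distance from $(0,w_\pi)$ to $(u,e_t/D)$ is
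\[
1+|w_\pi|^2+D^{-2}-2\langle w_\pi,e_t\rangle/D,
\]
so a voter at $(0,w_\pi)$ ranks the types according to $\pi$. Let $\gamma$ give mass $Q(\pi)$ to $(0,w_\pi)$, and put $\nu=(1-\eps)\beta+\eps\gamma$.

We may shrink any $w_\pi$ toward $0$ without changing its ranking. Shrink all of them except the one for $1\succ2\succ\dots\succ n$, until the $\gamma$-average distance to $(u,e_t/D)$ is strictly increasing in $t$. By symmetry, the $\beta$-average distance is the same for all these points. Hence \emph{a larger type has a larger cost}.

Consider a slate $(u_i,e_{t_i}/D)$, $1\le i\le m$, drawn from $\beta$, whose types are distinct and form a set $S$. Almost surely its indifferent voters have measure zero. A voter at $(u,e_s/D)$ ranks the candidates in decreasing order of
\[
\sqrt D\,\langle u,u_i\rangle+D^{-3/2}\mathbf 1_{\{s=t_i\}} .
\]
As $D\to\infty$, the Gram matrix of $u_1,\dots,u_m$ tends in probability to the identity. Write $u=G/|G|$, where $G$ is standard normal, and note that $|G|/\sqrt D\to1$ in probability. We see that, given the slate, the $m$ displayed numbers are asymptotically independent standard normal variables. The profile of the slate therefore converges in probability to
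\[
(1-\eps)\cdot(\text{uniform profile})+\eps\,Q|_S .
\]
This profile satisfies the strict inequalities of Lemma \ref{lem:profile}, and its margins are a positive multiple of $K$. Its first-place shares are at most $\frac{1-\eps}3+\eps<\frac12$.

Thus, with probability tending to $1$, IRV elects whichever of the two largest types is favored by $K$, and the slate is $\{\Buc,\Last\}$-stable. The winner has minimal utility if its type is the largest. The winner is the Borda loser if its type $i$ has the strictly smallest row sum $\sum_{j\in S}K_{ij}$.

A slate drawn from $\nu$ comes from $\beta$ and has distinct types with probability at least $(1-\eps)^m(1-\binom m2/n)$. We let $D\to\infty$, then $\eps\to0$, then $n\to\infty$. By Lemma \ref{lem:smooth}, it remains to choose $K$ so that the right proportion of the sets $S$ has the desired outcome.

\medskip
\noindent\textbf{Step 3.} Choosing the margins.

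Write $S=\{s_1<\dots<s_m\}$, and let $L$ be large in terms of $m$.

\smallskip
\emph{Suppose $\Bor\notin\W$.} Put $K_{ji}=1$ for $i<j$. For every $S$ the winner is $s_m$, who has minimal utility.

\smallskip
\emph{Suppose $\Util\notin\W$.} Put $K_{ij}=(m-2)L^{-i}+3L^{-j}$ for $i<j$. The winner is $s_{m-1}$. If $R_j$ denotes the row sum of $s_j$ in $S$, then
\[
R_j-R_{j+1}=\big[(m-j+1)(m-2)-3(j-1)\big]L^{-s_j}+O_m(L^{-s_{j+1}}).
\]
The bracket is at least $3$ for $j\le m-2$, and equals $-(m-2)$ for $j=m-1$. Hence $R_1>\dots>R_{m-1}<R_m$, and the winner is the Borda loser for every $S$.

\smallskip
\emph{Suppose $\W$ contains both.} For $i<j$, put $K_{ji}=1$ if $i>j/2$, and $K_{ji}=-L^j$ otherwise. Assume that $s_1\le s_m/2<s_{m-1}$. The winner is then $s_m$, who has minimal utility. Its row sum is at most $m-L^{s_m}$, and every other row sum is at least $-mL^{s_m-1}$. So the winner is weakest in all four senses. As $n\to\infty$, the other $m-1$ types fall on either side of $s_m/2$ like independent fair coins. The proportion of sets $S$ satisfying our assumption thus tends to $1-2\cdot2^{-(m-1)}$, which matches Step 1.
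\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The role of polarization}
Our extremal electorates on the line consist of two distant camps, which agrees with the pattern seen in \cite{MW}. For minimal utility, however, asymmetry is essential. If $\mu$ is symmetric, the cost is a nondecreasing function of $|x|$. The sets $A$ and $B$ in the proof of Theorem \ref{thm:line} are then empty, and $P_\Util(\mu)=0$ however polarized $\mu$ is. The rates of $0.19\%$ and $0.69\%$ reported in \cite{MW} for two symmetric one-dimensional models with complete ballots thus come from the use of finitely many voters.

In high dimensions, separated camps are not needed. For a uniform point on the unit sphere of $\R^{D+n}$, the last $n$ coordinates have mean squared length $n/(D+n)$. The distribution $\nu$ of Section \ref{sec:high} can therefore be obtained from the uniform distribution on that sphere by moving voters an average distance of at most $2\eps+O(\sqrt{n/D})$. These examples produce extremely close elections. They show what the spatial model permits, and we do not offer them as descriptions of real electorates.

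\subsection{Other voting methods}
In the proof of Theorem \ref{thm:util}, the costliest candidate leads in every subset of the slate that contains them. The theorem therefore also holds for plurality and for every Condorcet method. Theorem \ref{thm:high} holds without change for plurality with a top-two runoff. Its upper bound uses only that the winner beats someone, and in its lower bound the two IRV finalists also lead the first round.

\section{Conclusion}\label{sec:conclusion}

Under each of the four notions of weakness, there are electorates for which IRV elects the weakest candidate with probability arbitrarily close to $1$. With three candidates, three dimensions suffice for minimal utility, while the other notions require the dimension to grow. In every dimension, a winner among three candidates is both the Borda loser and of minimal utility at most half of the time.

Several values in Table \ref{table:summary} remain undetermined. We do not know whether $p_\Util(3,2)=1$, and we have only bounded $p_\Bor(3,1)$. We also do not know how quickly the suprema in Theorem \ref{thm:fixed} approach $1$. Finally, all our results assume complete ballots, and it would be interesting to find the worst electorates under the random truncation used in \cite{MW}.

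\section*{Appendix: The last-place bound}

We complete the proof of Theorem \ref{thm:fixed}(2). The following lemma is a form of the cone argument of Stone \cite{Stone}. Put $\kappa=5^d$.

\begin{lemma}\label{lem:cones}
Let $\mu$ be an electorate in $\R^d$, and let $t>0$.
\begin{enumerate}[(i)]
\item Fix a point $x$ and a measurable set $O$, and put $f(v)=\mu\{z\in O:v\in H(z,x)\}$. Then $\mu\{v\in O:f(v)\le t\}\le\kappa t$.
\item Fix distinct points $z,z'$. The points $x$ whose first-place share in $\{x,z,z'\}$ is at most $t$ have measure at most $2\kappa t$.
\end{enumerate}
\end{lemma}

\begin{proof}
A maximal $\frac12$-separated subset of the unit sphere has at most $5^d$ points, by comparing volumes. Every direction makes an angle of less than $30^\circ$ with one of them. So, about any apex $o$, we can partition $\R^d\setminus\{o\}$ into at most $\kappa$ cones in which all angles are less than $60^\circ$. If $p$ and $v$ lie in one cone and $|p-o|\le|v-o|$, the law of cosines gives $v\in H(p,o)$.

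For (i), use the apex $x$. If $v$ lies in a cone $\Gamma$, then
\[
f(v)\ge\mu\{z\in O\cap\Gamma:|z-x|\le|v-x|\}.
\]
The points of $O\cap\Gamma$ at which the right side is at most $t$ have measure at most $t$. Now sum over the cones.

For (ii), divide $H(z,z')$ by the cones with apex $z$, and $H(z',z)$ by those with apex $z'$. Suppose $x$ lies in one of these pieces, say with apex $z$. Every $v$ in that piece with $|v-z|\ge|x-z|$ ranks $x$ first. As before, each piece contributes measure at most $t$.
\end{proof}

Fix $\mu$ and put $\phi=1-P_\Last(\mu)$. All points below are drawn independently from $\mu$. Let
\[
\omega(x;z,z')=\rho\big(H(x,z),H(x,z')\big),
\]
which is the share of voters who rank $x$ second in $\{x,z,z'\}$. Steps 1 and 2 show that, with non-negligible probability, $x\to z$, $x\to z'$, and $\omega$ is bounded away from $0$ and $1$. Steps 3 and 4 show that this is impossible if $\phi$ is too small.

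\medskip
\noindent\textbf{Step 1.} We have $b:=\Pr\big(x\to z,\ x\to v,\ v\in H(x,z)\big)\ge1/24$.

Put $O_x=\{z:x\to z\}$. Since $\E\mu(O_x)=\frac12$, the relation $\to$ is transitive on a random triple with probability $q=3\,\E[\mu(O_x)^2]\ge\frac34$. When $x\to z$, at most half of the voters prefer $z$, so
\[
\Pr\big(x\to z,\ v\in H(z,x)\big)\le\tfrac14 .
\]
The part of this event with $x\to v$ has probability $q/3-b$. A disjoint part is the event that $x\to z\to v\to x$ and $zv$ is the shortest side of the triangle. By symmetry, this has probability $(1-q)/6$. Thus $b\ge(1+q)/6-\frac14\ge\frac1{24}$.

\medskip
\noindent\textbf{Step 2.} Put $\tau=1/(2304\kappa)$ and $\delta=\tau/(18\kappa)$. The set
\[
\mathcal T=\{(x,z,z'):x\to z,\ x\to z',\ 6\delta<\omega(x;z,z')<1-6\delta\}
\]
has probability at least $\tau$.

Let $f_x(v)$ and $g_x(v)$ be the measures of the points $z\in O_x$ with $v\in H(z,x)$ and with $v\in H(x,z)$, respectively. Then $g_x\le1$ and $\E\int_{O_x}g_x\,d\mu=b$. Lemma \ref{lem:cones}(i), with $t=1/(48\kappa)$, gives
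\[
\E\big[\mathbf 1_{\{x\to z,\,x\to z'\}}\,\omega(x;z,z')\big]=2\,\E\int f_xg_x\,d\mu\ge2t(b-\kappa t)\ge2\tau .
\]
If $\omega\ge1-6\delta$, then $x$ has first-place share at most $6\delta$. By Lemma \ref{lem:cones}(ii), this has probability at most $12\kappa\delta$. Therefore $2\tau\le6\delta+12\kappa\delta+\Pr(\mathcal T)\le\tau+\Pr(\mathcal T)$.

\medskip
\noindent\textbf{Step 3.} Let $N=N(\delta)$ be as in \eqref{eq:classes}. Call a pair \emph{balanced} if neither member is preferred to the other by a share of more than $\frac12+\delta$. A random pair is unbalanced with probability at most $2\sqrt{N\phi}$.

Let $u=\Pr\big(\mu(H(x,z))>\frac12+\delta\big)$. By duplication, with probability at least $u^2/N$ the half-spaces $H(x,z)$ and $H(y,z)$ both have measure above $\frac12+\delta$ and lie in one $\delta$-class. A majority then ranks $z$ last. So $z$ has the most last-place votes and is not elected, and we conclude that $u^2/N\le\phi$.

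\medskip
\noindent\textbf{Step 4.} Bounding $\phi$.

By duplication, with probability at least $\tau^2/N^2$ all of the following hold:
\begin{itemize}
\item $(x,z,z')$ and $(y,z,z')$ lie in $\mathcal T$;
\item $H(x,z)$ and $H(y,z)$ lie in one $\delta$-class;
\item $H(x,z')$ and $H(y,z')$ lie in one $\delta$-class.
\end{itemize}
Suppose also that $\{x,y\}$ is balanced, and that IRV elects the candidate with the most last-place votes in both $\{x,y,z\}$ and $\{x,y,z'\}$. We derive a contradiction.

In $\{x,y,z\}$, the candidate $z$ beats nobody and has a last-place share above $\frac12-\frac\delta2$. The winner $w$ is therefore $x$ or $y$; let $w'$ be the other of the two. Since $w$ has more last-place votes than $z$,
\[
\mu\big(H(z,w)\cap H(w',w)\big)>\tfrac12-\tfrac\delta2 .
\]
These two half-spaces have measures at most $\frac12$ and $\frac12+\delta$, so their distance is less than $2\delta$. Taking complements gives $\rho(H(w,z),H(w,w'))<2\delta$. It follows that $H(x,z)$ is within $3\delta$ of $H(x,y)$ or of its complement. The same argument applies to $H(x,z')$. Hence $\omega(x;z,z')$ is below $6\delta$ or above $1-6\delta$, contrary to $(x,z,z')\in\mathcal T$.

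One of the three additional assumptions must therefore fail. By Step 3,
\[
\frac{\tau^2}{N^2}\le2\sqrt{N\phi}+2\phi\le4\sqrt{N\phi},\qquad\text{so}\qquad \phi\ge\frac{\tau^4}{16N^5}.
\]
Since $1/\tau$ and $1/\delta$ are $e^{O(d)}$, we have $N=e^{O(d^2)}$. Thus $\phi\ge e^{-Cd^2}$ for an absolute constant $C$. \qed

\end{document}
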